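# On the Solution of Cone Linear Complementarity Problems with Block H₊-Matrices in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Linear Complementarity Problem over a product of cones of bounded dimension with computable primal and dual barriers, such as Lorentz and positive semidefinite cones. The coefficient matrix is a block $H_+$-matrix, which may be nonsymmetric and may have any sparsity pattern. For every fixed $\theta>0$, we give a randomized method that reaches accuracy $\varepsilon$ in $O(m^{1+\theta}\log^c(m\kappa/\varepsilon))$ operations of exact real arithmetic. Here $m$ is the number of nonzero blocks, $\kappa$ is a given bound on the conditioning, and $c$ depends on $\theta$. With an extra factor $\chi^3$, the bound extends to solvable monotone problems whose coupling is within a factor $\chi$ of a given block diagonally dominant matrix. In that case accuracy is measured by the residual and the complementarity gap.

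**Keywords** linear complementarity problem · block $H_+$-matrices · second-order cones · matrix splittings · path following · almost linear time

**AMS Classification** Primary 90C33; Secondary 65F10, 68Q25

## 1 Introduction

Large sparse Linear Complementarity Problems (LCPs) arise from free boundaries, contact and economic equilibria [1]. In many of them the unknown at each node is a small vector or matrix, constrained to a cone. One would like to solve such problems at a cost nearly proportional to their size, even when they are badly conditioned.

The first class of methods consists of the projected relaxations of Cryer [2], Mangasarian [3] and Ahn [4]. Li and Dai [5] and Hadjidimos and Tzoumas [6] analyzed the Generalized AOR method for $H_+$-matrices. In [6] the matrix is scaled to a diagonally dominant one and the error is bounded by a nonnegative majorizer. Modulus-based methods [7] and splittings for second-order cones [8] are related. For a Jacobi majorizer $J$, the resulting bounds require of order $(1-\rho(J))^{-1}$ sweeps per digit.

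A second class consists of the interior point methods [9]. They depend only logarithmically on the conditioning, but their standard bound is of order $\sqrt n$ Newton steps for $n$ cones. Vladu [10] lowered this to order $n^{1/3}$ for the orthant and symmetric $M$-matrices; see [11] for recent work on sufficient matrices. Dong, Lee and Ye [12] obtained nearly linear time for linear programs of small treewidth.

A third class grew out of the Laplacian solver of Spielman and Teng [13]. Almost linear time is known for linear systems with nonsymmetric $M$-matrices [14, 15] and with symmetric block diagonally dominant matrices [16]. It is also known for the scalar Laplacian obstacle problem [17] and for flows with scalar convex costs [18]. We know of no such bound for Lorentz or semidefinite cones on an arbitrary sparsity pattern, even with a symmetric matrix.

In the present work we prove an almost linear bound for all block $H_+$-matrices with blocks of bounded order. The case of order one is the problem of [6]. Larger blocks are different in kind: the cones need not be polyhedral, the comparison principle of the scalar theory fails (Example 6.1), and the matrix need not be a point $H$-matrix.

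The main new tool is a chain of splittings whose levels run on different clocks and together satisfy one energy inequality. This inequality bounds the total motion of the iterates, so each cone is relinearized only rarely on average. The construction adapts several earlier ideas:

- the use of a large symmetric term to control a nonsymmetric error [19];
- the reduction of a graph to a forest and a small core [20, 18];
- sparsification along short cycles [21];
- partial updating [22, 12] and secant scalings [23] in interior point methods.

Section 2 states the results. Section 3 proves the energy inequality, and Section 4 determines the splittings and their parameters. Section 5 presents the method and completes the proofs. Section 6 gives examples, and Section 7 closes with some remarks.

## 2 Presentation of the Problem and of the Results

Let $\mathcal K=\mathcal K_1\times\dots\times\mathcal K_n$, where each $\mathcal K_i\subset\mathbb R^{d_i}$ is a closed, pointed convex cone with nonempty interior. Let $\mathcal K^*$ be the dual cone. The problem is to determine $z$ and $r$ with

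$$r=Az+q,\qquad z\in\mathcal K,\qquad r\in\mathcal K^*,\qquad\langle z,r\rangle=0.\tag{1}$$

Throughout we make the following assumption.

**(C)** Each $\mathcal K_i$ has a logarithmically homogeneous self-concordant barrier $\varphi_i$ with parameter at most $\nu$. The derivatives $\varphi_i'$, $\varphi_i''$ and the gradient of $\varphi_i^*(s)=\sup_z(-\langle s,z\rangle-\varphi_i(z))$ can be evaluated in $O(1)$ operations. A point $z_i^\circ$ with $\varphi_i'(z_i^\circ)=-z_i^\circ$ is given.

Orthants, Lorentz cones, positive semidefinite cones and their products satisfy (C).

The orders $d_i\le d$ and the parameter $\nu$ are bounded by constants. We count operations of exact real arithmetic, including comparisons, square roots and singular value decompositions of single blocks. Given $m,\kappa\ge2$ and $\varepsilon\in(0,1)$, we put $L=\log(m\kappa/\varepsilon)$. The symbol $\widetilde O$ hides powers of $L$. These powers and all constants may depend on $d$, $\nu$ and $\theta$.

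We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $B^s=(B+B^T)/2$. A matrix $B$ is *monotone* if $B^s\succeq0$. In that case we put

$$\|x\|_B=\langle x,Bx\rangle^{1/2},\qquad\|f\|_{B*}=\sup\{\langle f,x\rangle:\|x\|_B\le1\}.$$

For symmetric $R\succeq0$, the notation $E\lhd R$ means that $|\langle x,Ey\rangle|\le\|x\|_R\|y\|_R$ for all $x,y$. By the Cauchy–Schwarz inequality, such relations may be added.

A matrix $M$ with $d\times d$ blocks is *block dominant* (cf. [24]) if, for all $i$,

$$\lambda_{\min}(M_{ii}^s)\ge\max\Big\{\sum_{j\ne i}\|M_{ij}\|,\ \sum_{j\ne i}\|M_{ji}\|\Big\}.$$

Such a matrix is monotone.

Now let $A$ have $d\times d$ blocks with $A_{ii}^s\succ0$. Scaling the block rows, we may assume that $\lambda_{\min}(A_{ii}^s)=1$. Put $J_{ii}=0$ and $J_{ij}=\|A_{ij}\|$ for $i\ne j$. We call $A$ a *block $H_+$-matrix* if $\rho(J)<1$. For $d=1$ this is the usual notion.

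**Theorem 2.1** *Assume (C) with all $d_i=d$, and fix $\theta>0$. Let $A$ be a block $H_+$-matrix with at most $m$ nonzero blocks, scaled as above. Let $\kappa\ge\max\{\|A\|,\|(I-J)^{-1}\|_\infty\}$ be given. Then (1) has a unique solution $z^*$. A randomized method finds, with probability at least $1/2$ and in $\widetilde O(m^{1+\theta})$ operations, a point $z\in\mathcal K$ with $|z-z^*|\le\varepsilon|q|$.*

This will follow from a more general statement.

**Theorem 2.2** *Assume (C), and fix $\theta>0$. Let $A$ be given in the form*

$$A=V+\Pi^T(M+E)\Pi,\tag{2}$$

*where $V$ is block diagonal and monotone, $\Pi$ is block diagonal with $d\times d_i$ blocks, $M$ is block dominant, and $E$ is monotone with $E\lhd\chi M^s$ for a given integer $\chi\ge1$. Let $m$ bound $n$ and the number of nonzero blocks of $M$ and $E$. Suppose that (1) has a solution $z^*$, and that a given $\kappa$ bounds $|z^*|$, $|q|$, $\|V\|$, $\|\Pi\|$, $\|M\|$ and $\chi$.*

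*Then a randomized method finds, with probability at least $1/2$ and in $\widetilde O(\chi^3m^{1+\theta})$ operations, points $z\in\mathcal K$ and $r\in\mathcal K^*$ with*

$$|Az+q-r|\le\varepsilon,\qquad\langle z,r\rangle\le\varepsilon.\tag{3}$$

Since (3) can be checked, the probability of success can be raised by repetition. We may assume $\theta\le1$, and we put $\vartheta=\theta/4$.

## 3 Main Theory of the Multirate Splitting

The method will move its iterate continuously in an artificial time. We cannot afford to multiply every small move by the matrix, so we use a cheaper operator that follows the product with a delay.

A *signal* is a continuous function $x$ on $[0,\infty)$ with $x(0)=0$, with finitely many linear pieces on each bounded interval, and with an exponentially decaying derivative. We consider linear maps $\mathcal T$ from signals to signals that are *causal*: the restriction of $\mathcal Tx$ to $[0,t]$ depends only on that of $x$. For $f=\mathcal Tx$, we define the *work*

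$$W=\int_0^\infty\langle\dot x,\dot f\rangle\,dt.$$

**Definition 3.1** The map $\mathcal T$ is an *$(h,\Theta)$-tracker* for a monotone matrix $B$ if every signal $x$ satisfies

$$\sum_{i\ge1}\|x(ih)-x((i-1)h)\|_B^2\le hW,\qquad\sum_{i\ge1}\|f(ih)-Bx(ih)\|_{B*}^2\le\Theta^2hW.\tag{4}$$

**Lemma 3.1** *If $H$ is monotone, then $x\mapsto Hx$ is an $(h,\Theta)$-tracker for $H$, for all $h,\Theta>0$. If also $\mathcal T$ is an $(h,\Theta)$-tracker for $B$, then $x\mapsto Hx+\Pi^T\mathcal T(\Pi x)$ is one for $B'=H+\Pi^TB\Pi$, for any matrix $\Pi$.*

*Proof* The term $Hx$ has no error. Its work is $\int\|\dot x\|_H^2$, which satisfies the first inequality in (4) by the Cauchy–Schwarz inequality. The two works add, and so do the squared seminorms. Finally, $\|\Pi^Te\|_{B'*}\le\|e\|_{B*}$, because $\|\Pi x\|_B\le\|x\|_{B'}$. □

Let $\beta\ge1$ be an integer. A *$\beta$-splitting* of a monotone matrix $B$ is a representation

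$$B=P-(17R-E),\qquad R=R^T,\qquad E\lhd R,\qquad B^s\preceq R\preceq\beta B^s.\tag{5}$$

It implies $16R\preceq P^s\preceq19R$.

Let $\mathcal P$ be an $(h,60\beta)$-tracker for $P$, and put $K=240\beta$. A subscript $i$ will denote the value of a signal at time $ih$. We write $x=y+\xi$, where the slow part $y$ and a delayed copy $\widehat\xi$ of $\xi$ are linear between consecutive multiples of $h$ and satisfy

$$y_0=\widehat\xi_0=0,\qquad y_{i+1}=y_i+\xi_i/K,\qquad\widehat\xi_{i+1}=\xi_i.$$

We then define

$$\mathcal Tx=By+E\widehat\xi+\mathcal P\xi.\tag{6}$$

This map is linear and causal. The slopes of $y$ and $\widehat\xi$ on $[ih,(i+1)h]$ are known at time $ih$.

**Theorem 3.1** *The map (6) is a $(Kh,60\beta)$-tracker for $B$.*

*Proof* Rescaling time, we take $h=1$. Let $v_i$, $w_i$, $u_i$ be the increments of $x$, $y$, $\xi$ over $[i-1,i]$, with $u_0=0$. Then

$$v_i=w_i+u_i,\qquad w_1=0,\qquad w_{i+1}-w_i=u_i/K,\qquad\xi_i=(1-1/K)\xi_{i-1}+v_i.\tag{7}$$

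Hence $\xi_i$ and $w_i$ decay exponentially, all the functions in (6) are signals, and the series below converge.

Let $W'$ be the work of $\mathcal P$ on $\xi$. Put $e_i=(\mathcal P\xi)_i-P\xi_i$ and $\mathcal U=\sum\|u_i\|_R^2$. By hypothesis,

$$16\,\mathcal U\le\sum\|u_i\|_P^2\le W',\qquad\sum\|e_i\|_{P*}^2\le(60\beta)^2W'.\tag{8}$$

From (5) and (6), the output $f=\mathcal Tx$ satisfies

$$f_i-Bx_i=17R\xi_i+e_i-Eu_i.\tag{9}$$

Since $\dot y$ and the slope of $\widehat\xi$ are constant on each unit interval, the decomposition $\dot x=\dot y+\dot\xi$ gives

$$W=\sum\langle w_i,f_i-f_{i-1}\rangle+\sum\langle u_i,Bw_i+Eu_{i-1}\rangle+W'.$$

We insert (9) and use three identities. The last two follow from (7) by summation by parts:

$$\langle w_i,Bv_i\rangle+\langle u_i,Bw_i\rangle=\|v_i\|_B^2-\|u_i\|_B^2,\qquad\sum\langle w_i,Ru_i\rangle=-\frac{\mathcal U}{2K},$$

$$\sum\langle w_i,a_i-a_{i-1}\rangle=-\frac1K\sum\langle u_i,a_i\rangle\quad\text{for }a_i=e_i-Eu_i.$$

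The result is

$$W=\sum\|v_i\|_B^2+W'-\sum\|u_i\|_B^2-\frac{17\,\mathcal U}{2K}+\sum\Big\langle u_i,Eu_{i-1}+\frac{Eu_i}K\Big\rangle-\frac1K\sum\langle u_i,e_i\rangle.$$

By (5) and (8), the last sum divided by $K$ is at most $W'/4$ in modulus. The three terms preceding it total at most $4\,\mathcal U\le W'/4$ in modulus. Therefore

$$W\ge\sum\|v_i\|_B^2+\tfrac12W'.\tag{10}$$

Grouping $K$ consecutive increments gives the first inequality in (4).

For the second, put $\omega=1-1/K$. By (7), $\|\xi_i\|_B^2\le K\sum_{l\le i}\omega^{i-l}\|v_l\|_B^2$. Since $(1-\omega^K)^{-1}\le2$, summing over the multiples of $K$ gives $\sum_j\|\xi_{jK}\|_B^2\le2KW$. Also $\|R\xi\|_{B*}\le\beta\|\xi\|_B$. With (8) and (10), we obtain

$$\sum_j\|17R\xi_{jK}\|_{B*}^2\le578\beta^2KW,\qquad\sum_i\|Eu_i\|_{B*}^2\le\beta\,\mathcal U\le\beta^2KW,$$

$$\sum_i\|e_i\|_{B*}^2\le19\beta(60\beta)^2W'\le570\beta^2KW.$$

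By (9), the sum of the squared errors at the times $jK$ is at most $3\cdot1149\,\beta^2KW\le(60\beta)^2KW$. □

**Remark 3.1** The constants in (4) are reproduced at each step, and the clock changes only by a factor proportional to $\beta$. We therefore need splittings in which the essential part of $P$ is about $\beta$ times smaller than $B$.

## 4 Determination of the Splittings and of the Parameters Involved

### 4.1 Transformation of the Original Matrix

A *network* is a directed multigraph in which every arc $e=(u,v)$ has a positive integer weight $w_e$ and an orthogonal $d\times d$ matrix $Q_e$, and in which the incoming and outgoing weights agree at every vertex. Its *size* is the number of its vertices and arcs. We define

$$\partial_ex=x_u-Q_ex_v,\qquad\langle x,N_ey\rangle=\langle x_u,\partial_ey\rangle,\qquad N=\sum_ew_eN_e,$$

and identify the network with $N$. The balance of the weights gives

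$$\|x\|_N^2=\tfrac12\sum_ew_e|\partial_ex|^2.\tag{11}$$

The matrix $2N^s$ is again a network, obtained by adding the reverse of each arc, with matrix $Q_e^T$. A loop contributes a monotone block diagonal matrix. Every weight below will be at most $e^{O(L)}$.

**Lemma 4.1** *Let $M$ be as in Theorem 2.2, and let $\eta>0$. In $O(m\log(2+\kappa/\eta))$ operations one can find*

$$\widehat M=D+\eta(I+N),$$

*where $D$ is block diagonal and monotone, $N$ is a loop-free network of size $O(m)$, and $\widehat M-M$ is monotone with norm $O(m\eta)$.*

*Proof* By the singular value decomposition, each nonzero $-M_{ij}/\|M_{ij}\|$, $i\ne j$, is a convex combination of $2^d$ orthogonal matrices. This gives arcs $(i,j)$ of total real weight $\|M_{ij}\|$. Round each weight down to a multiple of $2\eta$.

Greedily match the vertices whose incoming weight exceeds their outgoing weight with those of the opposite kind. This needs at most $n$ connections. Realize each connection by two arcs of equal weight with matrices $I$ and $-I$, whose off-diagonal contributions cancel.

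The weights are now balanced multiples of $\eta$, and the outgoing weight at $i$ is at most $\lambda_{\min}(M_{ii}^s)$. Hence $M=D'+\eta N+\Delta$, with $D'$ block diagonal and monotone and $\|\Delta\|\le2^{d+1}m\eta$. Take $D=D'+2^{d+1}m\eta I$. □

Let a walk $p$ from $u$ to $v$ traverse the arcs $e_1,\dots,e_l$, with $\sigma_i=1$ for a forward passage and $\sigma_i=-1$ for a backward one. We regard $p$ as a new arc $(u,v)$ with matrix $Q_{e_1}^{\sigma_1}\cdots Q_{e_l}^{\sigma_l}$, and put $t_p(x)=\sum_i|\partial_{e_i}x|$.

**Lemma 4.2** *There hold $|\partial_px|\le t_p(x)$, $|\partial_{e_i}x|\le|\partial_px|+\sum_{j\ne i}|\partial_{e_j}x|$, and*

$$\Big|\Big\langle x,\Big(N_p-\sum_i\sigma_iN_{e_i}\Big)y\Big\rangle\Big|\le t_p(x)\,t_p(y).$$

*Proof* Let $v_0,\dots,v_l$ be the vertices of the walk. Put $X_i=Q_{e_1}^{\sigma_1}\cdots Q_{e_i}^{\sigma_i}x_{v_i}$, and define $Y_i$ likewise. Then $|\partial_{e_i}x|=|X_{i-1}-X_i|$ and $\partial_px=X_0-X_l$, which gives the first two claims. Moreover,

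$$\langle x,N_py\rangle=\sum_i\langle X_0,Y_{i-1}-Y_i\rangle,\qquad\sigma_i\langle x,N_{e_i}y\rangle=\langle X_{i'},Y_{i-1}-Y_i\rangle,$$

with $i'\in\{i-1,i\}$. Subtract, and use $|X_0-X_{i'}|\le t_p(x)$. □

### 4.2 Reduction of the Number of Vertices

For a forest $F$ of arcs, put $S_F=\sum_{e\in F}w_e\partial_e^T\partial_e$. By (11), $S_F\preceq2N^s$.

**Lemma 4.3** *Let $N$ be a loop-free network of size $m'=O(m)$, and let $k\ge1$. In $\widetilde O(m')$ operations one can find a number $1\le\lambda=\widetilde O(k)$, a set $U'$ of at most $2m'/k$ terminals, a forest $F$ with at most one terminal in each tree, and a network $N'$ with as many arcs as $N$. Every arc of $N'$ is a loop or joins two terminals. With $R'=4N'^s+48\lambda S_F$,*

$$N-N'\lhd R',\qquad N^s\preceq R',\qquad N'^s\preceq14\lambda N^s.\tag{12}$$

*Proof* *The terminals.* Give each arc the length $1/w_e$. For a spanning forest $T$ of the underlying undirected graph, let $T_e$ be the path in $T$ between the ends of $e$, and put $\operatorname{st}(e)=w_e\operatorname{len}(T_e)$. By [25], a forest with $\sum\operatorname{st}(e)=\widetilde O(m')$ can be found in $\widetilde O(m')$ operations.

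Give each vertex a mass equal to the sum of $\operatorname{st}(e)$ over its arcs. Let $\Omega$ be the total mass, and put $\lambda=k\max\{1,\Omega/m'\}$. Root each tree. Working upwards, mark a vertex when the mass of its remaining subtree exceeds $\lambda$, and remove that subtree from consideration. At most $m'/k$ vertices are marked. Let $U'$ be their closure under least common ancestors, which is at most twice as large.

Each component $Z$ of $T-U'$ has mass at most $\lambda$ and is adjacent to at most two terminals. A *piece* is such a component together with its incident arcs of $T$, or a single arc of $T$ between two terminals (with $Z$ empty).

*The forest.* In a piece with two terminals, let $\Gamma$ be the path joining them. For $g\in\Gamma$, let $c_g$ be the total weight of the arcs $e$ that have an end in $Z$ and satisfy $g\in T_e$. Delete an arc $g^*\in\Gamma$ for which $c_g$ is least. Then

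$$c_{g^*}\operatorname{len}(\Gamma)\le\sum_{g\in\Gamma}c_g/w_g\le\lambda.\tag{13}$$

Let $F$ consist of the remaining arcs of $T$. If a tree of $T$ contains a terminal, then each tree of $F$ inside it contains exactly one.

*The network.* To each arc $e=(u,v)$ we assign a walk $p_e$ as follows.

- If $T_e\subset F$, traverse $e$ and return to $u$ along $T_e$.
- Otherwise, go in $F$ from the terminal of the tree of $u$ to $u$, traverse $e$, and go in $F$ from $v$ to the terminal of its tree.

Put $N'=\sum w_eN_{p_e}$. This is balanced, because the weights entering and leaving each tree of $F$ agree. Thus the weighted walks form a circulation. Removing the original circulation $w$ from it leaves a circulation on the forest $F$, which must vanish. Summing Lemma 4.2 over the walks therefore gives

$$|\langle x,(N'-N)y\rangle|\le\sum_ew_e\,t_{p_e}(x)\,t_{p_e}(y).\tag{14}$$

*The estimates.* Let $\tau_e(x)=t_{p_e}(x)-|\partial_ex|$ be the contribution of the forest part of $p_e$. That part splits into at most two paths. Each starts at a nonterminal end of $e$ and stays in the piece of that end.

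Such a path lies in $T_e$, unless $T_e$ contains the deleted arc $g^*$ of the piece. In that case it lies in $T_e\cup\Gamma$. Hence, by (13), the sum of $w_e$ times the length, over all these paths in one piece, is at most $\lambda+2\lambda$. Applying the Cauchy–Schwarz inequality on each path, we obtain

$$\sum_ew_e\tau_e(x)^2\le6\lambda\|x\|_{S_F}^2.$$

By Lemma 4.2, $|\partial_ex|\le t_{p_e}(x)\le|\partial_{p_e}x|+2\tau_e(x)$. Consequently $\sum w_et_{p_e}(x)^2\le\|x\|_{R'}^2$. With (11) and (14), this proves the first two relations in (12). The third follows from

$$\|x\|_{N'}^2\le\sum_ew_e\big(|\partial_ex|^2+\tau_e(x)^2\big)\le(2+12\lambda)\|x\|_N^2.$$

The numbers $\operatorname{st}(e)$ and $c_g$ and the matrices $Q_{p_e}$ are obtained from sums and products along the rooted trees. □

### 4.3 Reduction of the Number of Arcs

We use three published results.

(i) For fixed $\vartheta>0$, the edges of a graph with $n'$ vertices and $m'$ edges can be partitioned into cycles of length $(\log n')^{O(1/\vartheta)}$ and $O(n')$ further edges, in randomized time $\widetilde O(m'n'^{\vartheta})$ [26].

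(ii) A system with a symmetric block dominant matrix of bounded block order can be solved in randomized time nearly linear in its size and logarithmic in the accuracy [16]. For $S=I+N^s$, the random projection method of [27] then estimates all the numbers $w_e\operatorname{tr}(\partial_eS^{-1}\partial_e^T)$ within a factor 2, in $\widetilde O(m')$ operations.

(iii) Let $Z_c$ be matrices of order $p$ with $\|\sum Z_cZ_c^T\|\le\sigma^2$ and $\|\sum Z_c^TZ_c\|\le\sigma^2$. For independent random signs, $\Pr(\|\sum\pm Z_c\|\ge\delta)\le2p\,e^{-\delta^2/(2\sigma^2)}$ [28].

The cycles and the linear solutions can be checked. Using repetitions and $O(L)$ random projections, we may therefore take the failure probabilities in (i) and (ii) to be $e^{-CL}$, for any constant $C$.

**Lemma 4.4** *Let $N$ be a loop-free network of size $m'=O(m)$ on $n'$ vertices. In $\widetilde O(m'^{1+\vartheta})$ operations, and with failure probability at most $e^{-CL}$, one can find a loop-free network $N''$ on the same vertices with $\widetilde O(n')$ arcs, and a skew-symmetric block diagonal matrix $\Xi$, such that*

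$$N-N''-\Xi\lhd\tfrac12(I+N^s).$$

*Proof* Split the arcs so that all weights are powers of two. We perform at most $\varrho=O(L)$ rounds. In one round, let $S=I+N^s$ refer to the current network.

Call an arc *light* if its estimate in (ii) is at most a number $\gamma$, chosen below. A light arc satisfies $w_e\partial_e^T\partial_e\preceq2\gamma S$. The estimated numbers have sum at most $2dn'$, so at most $4dn'/\gamma$ arcs are not light.

In each of the $O(L)$ weight classes of light arcs, pair off parallel arcs into cycles of length two, ignoring directions. Apply (i) to the rest. All cycles have length at most some $l=\widetilde O(1)$. If fewer than half of the arcs lie on cycles, stop. In that case the network has $\widetilde O(n'/\gamma)$ arcs.

Otherwise, orient each cycle $c$ at random, double its forward arcs and delete its backward arcs. Balance is preserved. If $w$ is the common weight on $c$, then $N$ changes by $\pm w\sum\sigma_iN_{e_i}$.

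Regard $c$ as a loop. The symmetric part of $N_c$ is $\frac12\partial_c^T\partial_c$, and its skew part is block diagonal. By Lemma 4.2, the change is thus $\pm(\Xi_c+Z_c)$, where $\Xi_c$ is skew and block diagonal, and

$$Z_c\lhd\tfrac32lS_c,\qquad S_c=w\sum_{e\in c}\partial_e^T\partial_e\preceq2l\gamma S.$$

It follows that $Z_c^TS^{-1}Z_c$ and $Z_cS^{-1}Z_c^T$ are both $\preceq\frac92l^3\gamma S_c$. Since $\sum S_c\preceq2S$, statement (iii) applies to $S^{-1/2}Z_cS^{-1/2}$ with $\sigma^2=9l^3\gamma$. Take $1/\gamma$ to be a large constant times $l^3\varrho^2L$. Then $\sum\pm Z_c\lhd S/(8\varrho)$, except with the permitted probability.

Over $\varrho$ rounds, $S$ grows by a factor of at most 2. So the accumulated error, apart from the skew block diagonal terms, is $\lhd\frac14$ of the initial $S$. Each round multiplies the expected number of arcs by at most $3/4$. Hence the process stops within $\varrho=O(L)$ rounds, except with the permitted probability. The weights grow by a factor of at most $2^\varrho$. □

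### 4.4 Choice of the Parameters

**Theorem 4.1** *Let $B=I+N$, where $N$ is a loop-free network of size $m'=O(m)$, and let $k\ge1$. In $\widetilde O(m'^{1+\vartheta})$ operations, and with failure probability at most $e^{-CL}$, one can find a $\beta$-splitting of $B$ with $\beta=\widetilde O(k)$ and*

$$P=H+B'.$$

*Here $B'$ is the identity plus a loop-free network on a vertex subset $U'$, of size $\widetilde O(m'/k)$. The matrix $H$ is monotone, and its off-diagonal blocks lie on a forest with at most one vertex of $U'$ in each tree. The matrix $E$ has $\widetilde O(m')$ nonzero blocks.*

*Proof* Apply Lemma 4.3, and write $N'=N_l+N_c$, where $N_l$ collects the loops. Apply Lemma 4.4 to $N_c$ on $U'$. If $I'$ is the identity on $U'$, then

$$\tfrac12(I'+N_c^s)\preceq I'+N''^s\preceq\tfrac32(I'+N_c^s).$$

Put

$$E=N-N_l-N''-\Xi,\qquad R=10(I+N_l^s+N''^s)+48\lambda S_F.$$

Then $E\lhd R'+\frac12(I'+N_c^s)$ and $I+R'+\frac12(I'+N_c^s)\preceq R$. Hence $E\lhd R$ and $B^s\preceq R$. By (12),

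$$R\preceq25I+15N'^s+96\lambda N^s\preceq306\lambda B^s.$$

Finally, $P=I+N_l+\Xi+N''+17R$. Take $B'=I'+N''+170N''^s$. The remainder $H$ is a monotone block diagonal matrix plus $17\cdot48\lambda S_F$. □

We now assemble the chain. Let $\widehat M$ be as in Lemma 4.1, and put $B_0=\widehat M+E$, with the matrix $E$ of (2). Since $M^s\preceq\widehat M^s$, the matrices $R=2\chi\widehat M^s$ and $E$ give a $2\chi$-splitting of $B_0$. It has

$$P=\widehat M+34\chi\widehat M^s=H_0+B_1,\qquad B_1=\eta(I+N+34\chi N^s),$$

where $H_0$ is block diagonal and monotone.

Apply Theorem 4.1 repeatedly, starting from $B_1/\eta$. This gives splittings of matrices $B_j$ of sizes $m_j$ on nested vertex sets $U_j$, with $P_j=H_j+B_{j+1}$. Let $\Gamma_0=L^{O(1)}$ bound the hidden factors in that theorem, and choose $k=\Gamma_0m^\vartheta$. Then

$$m_{j+1}\le m_jm^{-\vartheta},\qquad\beta=\lceil\Gamma_0^2m^\vartheta\rceil$$

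at every level $j\ge1$. After $O(1)$ levels the vertex set is empty. We use $\beta_0=\max\{\beta,2\chi\}$ at level zero.

Fix a constant $\gamma_0>0$, and define the clocks

$$h_*=\big\lceil(60\beta_0)^2/\gamma_0\big\rceil^{-1},\qquad h_0=\frac{h_*}{240\beta_0},\qquad h_j=\frac{h_0}{(240\beta)^j}.$$

Put $\widehat A=V+\Pi^TB_0\Pi$.

**Theorem 4.2** *The chain is constructed in $\widetilde O(m^{1+\theta})$ operations, with probability at least $3/4$. For every $\mu>0$, it gives an $(h_*,\Theta)$-tracker for $\widehat A+\mu I$, with $\Theta^2h_*\le\gamma_0$, of the form*

$$\mathcal Tx=Hx+\sum_jg_j.\tag{15}$$

*The matrix $H$ is monotone, and its off-diagonal blocks lie on a forest. The signal $g_j$ is supported on $U_j$ and is linear between multiples of $h_j$. At each such multiple, its next slope is computed in $\widetilde O(m_j)$ operations from stored data and the current values of $x$ on $U_j$. Moreover,*

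$$\sum_jm_j/h_j=\widetilde O(\chi^3m^{1+\theta}).\tag{16}$$

*Proof* Start at the last level, where $P_j=H_j$, and apply Lemma 3.1 and Theorem 3.1 alternately. This gives an $(h_*,60\beta_0)$-tracker for $B_0$. One more application of Lemma 3.1 accounts for $V+\mu I$ and $\Pi$.

Let $y^{(j)}$ be the slow part at level $j$. Then $\xi^{(j)}$ is the restriction of $\Pi x-y^{(0)}-\dots-y^{(j)}$ to $U_j$. Unrolling (6) gives (15), with $H=V+\mu I+\Pi^T(\sum H_j)\Pi$ and

$$g_j=\Pi^T\Big(B_jy^{(j)}+E_j\widehat\xi^{(j)}-H_j\big(y^{(0)}+\dots+y^{(j)}\big)\Big).$$

The clocks are nested, so $g_j$ has the stated properties.

Each tree at level $j$ meets $U_{j+1}$ in at most one vertex, and all later forests lie on $U_{j+1}$. Hence the union of the forests is a forest.

Finally, $m_0,m_1=O(m)$, $1/h_0=O(\beta_0^3)$, and $m_j/h_j=\widetilde O(\beta m/h_0)$ on each of the $O(1)$ levels. This gives (16). □

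## 5 The Method and Its Cost

### 5.1 A Linear Model of One Cone

We drop the index $i$ in this subsection. For interior points $z\in\mathcal K$ and $s\in\mathcal K^*$, put

$$\Psi(z,s)=\varphi(z)+\varphi^*(s)+\langle z,s\rangle,\qquad\widetilde z=-(\varphi^*)'(s),\qquad G=\varphi''(\widetilde z),$$

$$p=z-\widetilde z,\qquad a=\varphi'(z)+s.$$

Then $\Psi_z=a$ and $\Psi_s=p$. We use the following standard facts [9]:

- $\varphi^*$ is self-concordant, $s=-\varphi'(\widetilde z)$, and $(\varphi^*)''(s)=G^{-1}$.
- $\|s\|_{G*}^2=\langle\widetilde z,s\rangle\le\nu$.
- $\Psi\ge\|p\|_G-\log(1+\|p\|_G)$.
- A displacement of local norm $t<1$ stays in the interior and changes the Hessian by a factor between $(1-t)^2$ and $(1-t)^{-2}$.

Suppose that $\Psi\le1/50$. Then $\|p\|_G\le1/4$ and $\langle z,s\rangle\le2\nu$. Integrating the Hessian from $\widetilde z$ to $z$ gives $\|a-Gp\|_{G*}\le\|p\|_G/3$. Define

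$$\Lambda=G+\frac{Gp\,(a-Gp)^T}{\|p\|_G^2},$$

with $\Lambda=G$ if $p=0$. Then

$$\Lambda^Tp=a,\qquad\Lambda-G\lhd\tfrac13G.\tag{17}$$

**Lemma 5.1** *Let $\Psi(z,s)\le1/50$, $\delta\le1/8$, $\|\Delta z\|_G\le\delta$ and $1\le\omega\le1+\delta$. Put $\Delta s=-\omega\Lambda\Delta z$. Then $z+\Delta z$ and $s+\Delta s$ are interior points, and*

$$\Psi(z+\Delta z,s+\Delta s)\le\Psi(z,s)+O(\delta^2).$$

*Proof* We have $\|z+\Delta z-\widetilde z\|_G\le3/8$ and $\|\Delta s\|_{G*}\le2\delta\le1/4$. So both segments are interior, and the Hessians on them are bounded by constant multiples of $G$ and $G^{-1}$. Thus the second-order Taylor remainder is $O(\delta^2)$. By (17), the first-order term is

$$\langle a,\Delta z\rangle+\langle p,\Delta s\rangle=(1-\omega)\langle a,\Delta z\rangle=O(\delta^2).\qquad\square$$

### 5.2 One Phase of the Method

Dividing $q$ by $\kappa$, and $\varepsilon$ by $\kappa^2$, we may assume $|z^*|\le1$. Let $\mu_{\rm end}=(\varepsilon/(m\kappa))^{C_1}$, with a large constant $C_1$. Choose $\eta=e^{-O(L)}$ so that $\|\widehat A-A\|\le\mu_{\rm end}$.

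Call $(z,r)$ *centered at* $\mu\ge\mu_{\rm end}$ if $\Psi_i(z_i,r_i/\mu)\le1/50$ for all $i$ and

$$\|\rho\|_{(\widehat A+\mu I)*}^2\le\mu n,\qquad\text{where }\rho=(\widehat A+\mu I)z+q-r.\tag{18}$$

**Lemma 5.2** *A centered pair satisfies $\langle z,r\rangle\le2\nu n\mu$ and $|z|^2=O(n)$.*

*Proof* The first claim was shown blockwise in Section 5.1. Put $\zeta=z-z^*$ and $r^*=Az^*+q$. Then $\langle\zeta,r-r^*\rangle\le\langle z,r\rangle$. Hence

$$\|\zeta\|_{\widehat A+\mu I}^2=\big\langle\zeta,\ \rho+r-r^*-(\widehat A-A+\mu I)z^*\big\rangle\le(\sqrt n+2)\sqrt\mu\,\|\zeta\|_{\widehat A+\mu I}+2\nu n\mu.$$

So $\mu|\zeta|^2\le\|\zeta\|_{\widehat A+\mu I}^2=O(\mu n)$. □

A *phase* starts from a pair centered at $\mu_0$ and runs over $0\le t\le1$, with $\mu(t)=\mu_0(1-t/2)$. Put

$$B=\widehat A+\tfrac12\mu_0I,\qquad b=Bz(0)+q-r(0).$$

Since $b=\rho-\frac12\mu_0z(0)$, relation (18) and Lemma 5.2 give $\|b\|_{B*}^2=O(\mu_0n)$. Let $\mathcal T$ be the tracker for $B$ from Theorem 4.2, and let $f=\mathcal T(z-z(0))$.

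Each cone is relinearized at times specified in Section 5.3. Let $\bar\mu_i$, $\bar s_i=r_i/\bar\mu_i$, $G_i$ and $\Lambda_i$ be the data at the latest such time for cone $i$. The path is defined by

$$\dot r_i=-\bar\mu_i\Lambda_i\dot z_i-\tfrac12\mu_0\bar s_i,\qquad f(t)=r(t)-r(0)-tb.\tag{19}$$

By (15), this amounts to

$$\big(H+\operatorname{diag}(\bar\mu_i\Lambda_i)\big)\dot z=-\sum_j\dot g_j-b-\tfrac12\mu_0\bar s.\tag{20}$$

The matrix in (20) has a positive definite symmetric part and the pattern of a forest. Between ticks of the clocks and relinearizations, the path is linear.

Suppose that a time $\Delta t$ has passed since cone $i$ was last linearized. Integrating (19) gives

$$r_i/\mu-\bar s_i=-(\bar\mu_i/\mu)\Lambda_i\Delta z_i,\qquad1\le\bar\mu_i/\mu\le1+\Delta t.\tag{21}$$

This is the situation of Lemma 5.1.

**Lemma 5.3** *Suppose that the path is defined on $[0,t]$, with $\Psi_i\le1/50$ at all linearization points. Then*

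$$\mathcal J:=\int_0^t\sum_i\|\dot z_i\|_{G_i}^2\,dt'=O(n).$$

*If $t=1$ and the constant $\gamma_0$ is small enough, then (18) holds at the end of the phase with $\mu=\mu_0/2$.*

*Proof* Keep $z$ constant after time $t$, which makes $z-z(0)$ a signal. By causality its work is $W=\int_0^t\langle\dot z,\dot f\rangle$. Summing the $1/h_*$ increments in (4) gives $\|z(t)-z(0)\|_B^2\le W$.

Take the inner product of $\dot f=\dot r-b$ with $\dot z$, and integrate. By (17) and $\bar\mu_i\ge\mu_0/2$,

$$W+\tfrac13\mu_0\mathcal J\le\tfrac12\mu_0\sqrt{\nu n\mathcal J}+\|b\|_{B*}\sqrt W.$$

Hence $W+\mu_0\mathcal J=O(\mu_0n)$, with a constant independent of $\gamma_0$.

At $t=1$, the new residual is $B(z(1)-z(0))-f(1)$, by (19). Its squared dual norm is at most $\Theta^2h_*W\le\gamma_0W$, by (4). This is at most $\mu_0n/2$ for a suitable constant $\gamma_0$. □

### 5.3 The Schedule of the Relinearizations

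A forest has a rooted binary tree decomposition with $O(n)$ nodes, bags of bounded size, and $\ell=O(\log m)$ layers. It can be found in $O(n)$ operations [29]. We use one for the pattern of $H$.

A vertex is *owned* by the highest node whose bag contains it. Let $C_\alpha$ be the set of vertices owned by the node $\alpha$ and its descendants. Every neighbor of $C_\alpha$ outside $C_\alpha$ lies in the bags of both $\alpha$ and its parent.

The method *visits* nodes, and it visits a node only together with all its ancestors. Data belonging to a vertex are changed only during a visit to its owner. Let $t_\alpha$ be the time of the last visit to $\alpha$, and let $k_\alpha$ be the number of its visits so far in the phase. Put

$$D_\alpha(t)^2=\sum_{i\in C_\alpha}\Big(\|z_i(t)-z_i(t_\alpha)\|_{G_i}^2+(t-t_\alpha)^2\Big),\qquad\delta_\alpha=\frac{\delta}{\sqrt{k_\alpha}},$$

where $\delta=c_0/L^2$ and $c_0$ is a small constant.

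The rows of (20) indexed by $C_\alpha$ do not change between visits to $\alpha$. So the displacement on $C_\alpha$ is a linear function of $t-t_\alpha$ and of the displacements of its $O(1)$ outside neighbors. At $\alpha$ we store:

- the values on its bag at time $t_\alpha$;
- this linear function, for the vertices that $\alpha$ owns;
- the Schur complement contribution of $C_\alpha$, including the right side;
- $D_\alpha^2$, as a quadratic form in the same $O(1)$ variables.

By block elimination, these data are computed from those of the children in $O(1)$ operations. All pivot blocks are invertible, since the symmetric part in (20) is positive definite.

An *event* occurs at each tick of a clock, and whenever $D_{\rm root}$ reaches $\delta_{\rm root}$. The latter time is explicit, because $D_{\rm root}(t)$ is proportional to $t-t_{\rm root}$. At an event we do the following.

1. Flag the owners of the vertices in $U_j$, and their ancestors, for every level $j$ whose clock ticks. At $t=0$ and $t=1$, flag all nodes.
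2. Visit the root. On visiting a node, bring $z_i$ and $r_i$ up to date for the vertices it owns, and relinearize their cones. Then visit each child $\alpha$ that is flagged or has $D_\alpha\ge\delta_\alpha$.
3. Update the slopes of the signals $g_j$ whose clocks tick. Recompute the stored data of the visited nodes from the bottom up.

**Theorem 5.1** *A phase takes $\widetilde O(\chi^3m^{1+\theta})$ operations. It increases each $\Psi_i$ by at most $O(\ell^2\delta^2\log(e^L/\delta))$, provided that this increase leaves all $\Psi_i$ at most $1/50$.*

*Proof* Let $\alpha$ be a child of $\alpha'$. Just after the last visit to $\alpha'$ we had $D_\alpha\le\delta_\alpha$. The triangle inequality gives $D_\alpha(t)\le\delta_\alpha+D_{\alpha'}(t)$. An ancestor has at least as many visits as its descendant, so its threshold is no larger. Hence, at all times,

$$D_\alpha(t)\le\ell\delta/\sqrt{k_\alpha}.\tag{22}$$

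We argue by induction over the events. Suppose that $\Psi_i\le1/50$ at all linearizations so far, so that Lemma 5.3 applies up to the next event. Put

$$\mathcal J_\alpha=\int\sum_{i\in C_\alpha}\big(\|\dot z_i\|_{G_i}^2+1\big).$$

The sets $C_\alpha$ in one layer are disjoint. Therefore $\sum_\alpha\mathcal J_\alpha=O(\ell n)$.

Let $a_\alpha$ be the number of flagged visits to $\alpha$. Each other visit ends a time interval on which $D_\alpha$ reached at least $\delta/\sqrt{k_\alpha}$, where $k_\alpha$ is the present count. These intervals are disjoint, so the Cauchy–Schwarz inequality gives

$$(k_\alpha-a_\alpha)\frac{\delta}{\sqrt{k_\alpha}}\le\sqrt{\mathcal J_\alpha},\qquad\text{whence}\qquad k_\alpha\le2a_\alpha+\frac{\mathcal J_\alpha}{\delta^2}.$$

Also $\sum a_\alpha=O(n+\ell\sum_jm_j/h_j)$. By (16),

$$\sum_\alpha k_\alpha=\widetilde O(\chi^3m^{1+\theta})+O(\ell n/\delta^2).\tag{23}$$

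In particular, $\log k_\alpha=O(\log(e^L/\delta))$.

By (21), (22) and Lemma 5.1, the $k$th linear segment of a cone increases $\Psi_i$ by $O(\ell^2\delta^2/k)$. Summing the harmonic series gives the asserted increase, and so the induction continues. By (23) there are finitely many events, so the path reaches $t=1$.

Each visit costs $O(1)$ operations, and the cost of the ticks is bounded by (16). □

### 5.4 Proofs of the Main Theorems

*Proof of Theorem 2.2* Construct the chain of Theorem 4.2. Let $\mu$ be the first number of the form $2^j\mu_{\rm end}$, $j\ge0$, that is at least $|\widehat Az^\circ+q|$. Take $z=z^\circ$ and $r=\mu z^\circ$. Then all $\Psi_i=0$ and $\rho=\widehat Az^\circ+q$, so the pair is centered.

We perform $j=O(L)$ phases. By Theorem 5.1, the total increase of each $\Psi_i$ is $O(c_0^2\log(1/c_0))$. This is below $1/50$ when $c_0$ is small. By Lemma 5.3, each phase then ends with a centered pair.

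At $\mu=\mu_{\rm end}$, Lemma 5.2 and (18) give $\langle z,r\rangle\le2\nu n\mu$ and

$$|Az+q-r|\le|\rho|+2\mu|z|\le\sqrt{(\|\widehat A\|+\mu)\mu n}+O(\mu\sqrt n).$$

Since $\|\widehat A\|\le\kappa^{O(1)}$, relation (3) holds when $C_1$ is large. □

*Proof of Theorem 2.1* We may assume $q\ne0$, and then $|q|=1$. The solver of [15, Theorem 2] approximately solves a system with a nonsingular $M$-matrix in time $m^{1+o(1)}$, up to logarithmic factors in the accuracy and in the $\ell_1$- and $\ell_\infty$-norms of the inverse. Here those norms are at most $n\kappa$. With probability at least $3/4$, we thus obtain vectors $u$ and $v$ with

$$\|(I-J)u-\mathbf 1\|_\infty\le\tfrac12,\qquad\|(I-J^T)v-\mathbf 1\|_\infty\le\tfrac12.$$

Since $(I-J)^{-1}\ge I$ entrywise, all components of $u$ and $v$ lie in $[1/2,2n\kappa]$.

Put $M_{ij}=v_iA_{ij}u_j$, $\widehat q_i=v_iq_i$ and $\widehat z_i=z_i/u_i$. Positive scalars preserve the cones, so the problem with data $(M,\widehat q)$ is equivalent to (1). The inequalities for $u$ and $v$ show that $M-\frac14I$ is block dominant. Hence $M^s\succeq\frac14I$. The problem is therefore strongly monotone and has a unique solution $\widehat z^*$, with $|\widehat z^*|\le4|\widehat q|$.

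Apply Theorem 2.2 with $V=E=0$, $\Pi=I$ and accuracy $\varepsilon'$. Its construction succeeds with probability at least $3/4$, and (3) gives

$$\tfrac14|\widehat z-\widehat z^*|^2\le\varepsilon'+\varepsilon'|\widehat z-\widehat z^*|.$$

Taking $\varepsilon'=(\varepsilon/(m\kappa))^{O(1)}$ and undoing the scaling completes the proof. □

## 6 Examples

**Example 6.1** This example shows what is lost in passing from scalars to blocks. Let $x_0=0$, and let $x_i$ be the projection of $x_{i-1}$ onto $\{x\in\mathbb R^d:\langle a_i,x\rangle\ge b\}$, where $|a_i|=1$ and $i=1,\dots,n$. This is a variational inequality whose matrix is block dominant, with $I$ on the diagonal and $-I$ below it. For $b=0$ its solution is zero.

For $d=1$, changing $b$ moves every $x_i$ by at most $|b|$. For $d=2$ and $b>0$, choose each $a_i$ orthogonal to $x_{i-1}$. Then $|x_i|^2=|x_{i-1}|^2+b^2$, so $|x_n|=b\sqrt n$. The scalar comparison principle therefore has no block analogue with a constant independent of $n$. Lemma 5.3 uses an energy bound in its place.

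**Example 6.2** Let $(p_{ij})$ be a stochastic matrix with zero diagonal and $m$ nonzero entries. Let $O_{ij}$ be orthogonal and $C_i$ symmetric $3\times3$ matrices, and let $0<\gamma<1$. Consider

$$X_i=\Big(C_i+\gamma\sum_jp_{ij}O_{ij}X_jO_{ij}^T\Big)_+,$$

where the subscript denotes projection onto the positive semidefinite cone. This is (1) with $d=6$ and $J=\gamma(p_{ij})$. The majorizer bound for Jacobi sweeps gives $O(m(1-\gamma)^{-1})$ operations per digit. Theorem 2.1 gives $\widetilde O(m^{1+\theta})$ operations in total, and $1-\gamma$ enters only through its logarithm.

**Example 6.3** Let $G$ be the stiffness matrix of three-dimensional linear elasticity, for a fixed body and material, clamped on part of the boundary. Use piecewise linear elements on a shape-regular mesh. By Korn's inequality, $M\preceq G\preceq\chi M$, where $M$ is a weighted Dirichlet graph Laplacian acting on each displacement component and $\chi$ is independent of the mesh.

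Impose $\langle n_i,u_i\rangle\le g_i$ and Tresca friction with threshold $\tau_i$ at any set of nodes. At those nodes write

$$u_i=(g_i-\zeta_i)n_i+T_iw_i,\qquad\zeta_i\ge0,\qquad t_i\ge|w_i|,$$

where $T_i$ is an orthonormal tangent frame, and add $\tau_it_i$ to the energy. At the other nodes introduce $t_i\ge|u_i|$ at no cost. The optimality conditions have the form (1), (2), with $d_i=4$, $V=0$ and $E=G-M$. Theorem 2.2 applies, although $G$ itself need not be a block $H_+$-matrix.

## 7 Conclusions

For cones of bounded dimension satisfying (C), the complementarity problem with a block $H_+$-matrix can be solved in almost linear time. Neither symmetry nor any condition on the sparsity pattern is needed. The scaling to diagonal dominance, which in [6] serves the analysis of one sweep, here makes the whole chain of splittings possible.

The result is a complexity bound in exact arithmetic. Its constants are large, the power of the logarithm grows as $\theta$ decreases, and no numerical experiments are reported. We have not treated blocks of growing order or rounding errors. It also remains open whether $m^\theta$ can be replaced by a fixed power of $\log m$.
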